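# Learning from Incomplete Boundary Queries One Variable at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study membership queries that may be answered "don't know" within distance $r$ of the boundary of the target concept. Sloan and Turán proved that, for constant $r$, zero–one threshold functions can be learned from such queries in polynomial time, with $O(n^3)$ queries when $r=1$.

We give a short, self-contained proof that treats all radii at once. The algorithm frees the variables one at a time and prunes a list of candidates after each step. A single inequality keeps the list short, and neither minterms nor split hypergraphs are needed. With Sauer's lemma, the query bound for the same algorithm improves to $O(n^{2r})$, which is quadratic for radius 1.

## 1 Introduction

A teacher who classifies examples is least dependable on the borderline ones. Blum, Chalasani, Goldman and Slonim [3] modeled this by letting the membership oracle fail near the boundary of the target concept. In their *incomplete boundary query* (IBQ) model the oracle may withhold its answer there, and in their *unreliable boundary query* model it may lie. In return, the learner has to be right only away from the boundary.

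This paper concerns *zero–one threshold functions*, which test whether at least $k$ variables of a set $S$ are on. Both $k$ and $S$ are unknown. With a perfect oracle, $O(n)$ queries suffice [7]: one walks down to a minterm and then tests the other variables next to it. The informative queries are all at the boundary, so an IBQ oracle can refuse them.

Sloan and Turán [11, Theorems 2 and 9] showed that the class is nevertheless efficiently learnable for every constant radius. Theirs is the only earlier proof that we know. It obtains candidate minterms from a three-way case analysis and an enumeration of the splits of certain hypergraphs. It then completes each candidate by enumerating the splits of another hypergraph. Finally, it prunes the resulting hypotheses until no query is sure to tell two of them apart.

We show that pruning can do nearly all the work. Two threshold functions that cannot be told apart have almost the same relevant variables, so *every pruned list is short*, however it was produced. We can therefore start on a subcube where the target has few relevant variables, and free the other variables one by one. Each step at most triples the list, and pruning makes it short again. This proves both theorems of Sloan and Turán without using any outside result. A sharper count also answers their question of whether fewer than cubically many queries suffice for radius 1.

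Several ingredients come from earlier work. Indistinguishability and the pruning rule are taken from [11]. That paper also states a classification of indistinguishable pairs for $r=1$ and notes that its final list is short, although its algorithm does not rely on this. Its split-finding procedure builds all solutions from the few solutions on smaller sets, a principle that we apply directly to hypotheses. Extending and pruning a list coordinate by coordinate is familiar from Goldreich and Levin [6] and Kushilevitz and Mansour [8]. Restrictions of the target are used against other kinds of faulty queries in [2]. Abasi, Abdi and Bshouty [1], in the noise-free setting, locate the boundary along a chain and separate two candidates by tracking their weighted sums. Lemma 1 has a counterpart in threshold group testing with a gap [4, 5], where the thresholds are known and the hidden set is determined up to a bounded number of errors.

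## 2 Definitions

Fix an integer $r\ge 1$, known to the learner. Constants hidden by $O(\cdot)$ may depend on $r$.

An instance $x$ is a *boundary instance* of a Boolean function $f$ if $f(y)\ne f(x)$ for some $y$ within Hamming distance $r$ of $x$. The answer $f(x)$ is always *legal* for $f$ at $x$. The answer $*$ ("don't know") is legal exactly when $x$ is a boundary instance. An *IBQ oracle* for $f$ may give any legal answer to each query. To *learn* $f$ is to output a hypothesis that agrees with $f$ on all instances other than the boundary instances of $f$.

An instance $x$ *distinguishes* $f$ and $h$ if no answer at $x$ is legal for both. Equivalently, $f(x)\neq h(x)$ and $x$ is not a boundary instance of both functions. If there is no such $x$, then $f$ and $h$ are *indistinguishable*. Any hypothesis indistinguishable from the target is thus a correct output.

### 2.1 Terminology for Threshold Functions

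The variables are numbered by $[n]=\{1,\dots,n\}$, and an instance is identified with the set of variables it turns on. The *threshold function* $Th_k(S)$ has value 1 on $x$ if and only if $|x\cap S|\ge k$. It is nonconstant exactly when $1\le k\le |S|$, and then $S$ is its set of *relevant variables*.

A constant function has no boundary instances. For nonconstant $Th_k(S)$, changing the value takes $|x\cap S|-k+1$ flips if $x$ is positive, and $k-|x\cap S|$ flips if $x$ is negative. So $x$ is a boundary instance if and only if

$$k-r\;\le\;|x\cap S|\;\le\;k+r-1. \tag{1}$$

## 3 Indistinguishable Threshold Functions

**Lemma 1.** *Let $f=Th_k(S)$ and $h=Th_t(T)$ be nonconstant and indistinguishable. Then $|S\setminus T|\le 2r$, with strict inequality unless $T\subseteq S$. If $S=T$, then $|k-t|\le r$.*

**Proof.** The two functions agree wherever (1) fails. Hence $h(x)=1$ implies $|x\cap S|\ge k-r$, and $h(x)=0$ implies $|x\cap S|\le k+r-1$.

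Choose $e\in T$, outside $S$ if possible, and choose $y\subseteq T\setminus\{e\}$ of size $t-1$. Then $h$ is 1 on $y\cup\{e\}$ and 0 on $y\cup(S\setminus T)$, so

$$k-r-|\{e\}\cap S|\;\le\;|y\cap S|\;\le\;k+r-1-|S\setminus T|.$$

Comparing the two ends proves the first claim. If $S=T$, the display reads $k-r-1\le t-1\le k+r-1$, which is the second. □

**Lemma 2.** *A family of pairwise indistinguishable nonconstant threshold functions on a set of at most $n$ variables has $O(n^{4r-2})$ members.*

**Proof.** Fix a member $Th_k(S)$, let $Th_t(T)$ be any member, and apply Lemma 1 in both directions. The symmetric difference of $S$ and $T$ has size at most $2r\le 4r-2$ if one set contains the other, and at most $2(2r-1)$ otherwise. So there are $O(n^{4r-2})$ choices for $T$, and each occurs with at most $r+1$ thresholds. □

## 4 Algorithm for Any Constant Boundary Radius

**Theorem 3.** *For every constant boundary radius $r\geq 1$, zero–one threshold functions are learnable in deterministic polynomial time from $O(n^{4r-1})$ incomplete boundary queries. In particular, $O(n^3)$ queries suffice for $r=1$. The output is a zero–one threshold function indistinguishable from the target.*

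Let $f=Th_k(S)$ be the target. The algorithm keeps a set $D$ of free variables and a list of nonconstant threshold functions on $D$, one of which is a restriction $f_D$ of the target. We describe how to start the list, how to extend it, and how to prune it.

### 4.1 Finding a Starting Subcube

Query the prefixes $P_j=\{1,\dots,j\}$ for $0\le j\le n$. If $P_0$ is answered 1 or $P_n$ is answered 0, then $f$ is that constant by monotonicity, and we output it. Otherwise $f$ is nonconstant, because a constant target would have produced one of those answers. We then record 0 for $P_0$ and 1 for $P_n$, even if the oracle said $*$.

Let $a$ be the last index with a 0 and $b$ the first index with a 1. Then $a<b$, and all prefixes strictly between $P_a$ and $P_b$ were answered $*$. Put $W=\{a+1,\dots,b\}$. For $W\subseteq D\subseteq[n]$, define

$$f_D(x)=f\bigl(x\cup(P_a\setminus D)\bigr),\qquad x\subseteq D.$$

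Thus $f_{[n]}=f$, and in general

$$f_D=Th_{k-c}(S\cap D),\qquad\text{where } c=|S\cap(P_a\setminus D)|. \tag{2}$$

**Lemma 4.** *Every $f_D$ is nonconstant, and one IBQ for $f$ simulates an IBQ for $f_D$. Moreover, $f_W$ has at most $2r-1$ relevant variables other than $a+1$ and $b$.*

**Proof.** By monotonicity, $f_D(\emptyset)\le f(P_a)=0$ and $f_D(D)\ge f(P_b)=1$.

To query $f_D$ at $x$, query $f$ at $x\cup(P_a\setminus D)$. This raises both the threshold and the number of relevant variables turned on by $c$. By (1), the legal answers are the same.

Finally, if $W\setminus\{a+1,b\}=P_{b-1}\setminus P_{a+1}$ is nonempty, then $P_{a+1}$ and $P_{b-1}$ were both answered $*$. So (1) gives $|P_{b-1}\cap S|-|P_{a+1}\cap S|\le 2r-1$. □

We start with $D=W$ and list all nonconstant threshold functions on $W$ that have at most $2r-1$ relevant variables other than $a+1$ and $b$. Their thresholds are at most $2r+1$, so there are $O(n^{2r-1})$ of them. One of them is $f_W$.

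### 4.2 Freeing Another Variable

To add a variable $i$ to $D$, replace each listed function $Th_t(T)$ by the three nonconstant functions

$$Th_t(T),\qquad Th_t(T\cup\{i\}),\qquad Th_{t+1}(T\cup\{i\}).$$

The new list contains $f_{D\cup\{i\}}$. Indeed, if $f_D=Th_t(T)$, then by (2) the first function is right when $i\notin S$, the second when $i\in S\setminus P_a$, and the third when $i\in S\cap P_a$.

### 4.3 Pruning the List

As long as some instance $x$ distinguishes two listed functions, query $f_D$ at $x$ and delete every function for which the answer is not legal.

**Lemma 5.** *On a list of length $\ell$ containing $f_D$, pruning takes fewer than $\ell$ queries and time polynomial in $\ell$ and $n$. The remaining functions are pairwise indistinguishable and include $f_D$.*

**Proof.** Every query deletes at least one function, and none deletes $f_D$. By (1), whether $x$ distinguishes $Th_t(T)$ and $Th_u(U)$ depends only on how many elements $x$ has in each of $T\cap U$, $T\setminus U$ and $U\setminus T$. Trying the at most $(n+1)^3$ possibilities either yields a distinguishing instance or shows that there is none. □

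**Conclusion of the proof of Theorem 3.** Prune the starting list. Then free the variables outside $W$ one at a time, pruning after each. The list always contains $f_D$. At the end $f_D=f$, so every survivor is indistinguishable from $f$, and we output any of them.

By Lemma 2, every pruned list has length $O(n^{4r-2})$, and freeing a variable at most triples that length. The starting list obeys the same bound. There are at most $n$ rounds of pruning, so by Lemma 5 the algorithm runs in polynomial time and makes $O(n^{4r-1})$ queries, including the $n+1$ prefix queries. □

## 5 A Smaller Query Bound

The proof above is complete as it stands, but one classical fact improves the count. A family of sets *shatters* $R$ if every subset of $R$ is the intersection of $R$ with a member of the family. Sauer's lemma [9, 10] states that a family of subsets of $[n]$ that shatters no set of size $d+1$ has at most $\sum_{i=0}^{d}\binom ni$ members.

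**Theorem 6.** *The algorithm of Section 4 makes $O(n^{2r})$ queries. For boundary radius 1 it makes $O(n^2)$ queries.*

**Proof.** Consider the sets of relevant variables that occur in a pruned list. By Lemma 1, they have at most $2r+1$ different sizes, and each occurs with at most $r+1$ thresholds.

Two distinct such sets $T,U$ of equal size are not nested, so Lemma 1 gives $|T\setminus U|\le 2r-1$. The sets of any one size therefore shatter no $2r$-element set $R$, since that would require $R\subseteq T$ and $R\cap U=\emptyset$ for two of them. By Sauer's lemma, a pruned list has $O(n^{2r-1})$ members. So does the starting list. Hence each of the at most $n$ rounds uses $O(n^{2r-1})$ queries. □

## 6 Some Open Problems

We do not know whether Theorem 6 is tight. For radius 1, can the linear bound of the noise-free setting be attained? For larger radii, must the exponent grow with $r$?

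Sloan and Turán also asked about unreliable boundary queries and about read-once formulas of threshold gates. The argument given here does not settle either question. For read-once formulas, a natural first step would be to decide whether an analogue of Lemma 2 holds.
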